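\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amix}{\alpha_{\rm mix}}

\begin{document}
\sloppy

\title{Policy Evaluation for Non-Markov Processes: Necessary and Sufficient Conditions on Memory and Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the almost sure convergence of TD(0) with linear function approximation when the data are bounded and ergodic but not Markov. Kara recently proved convergence for Robbins--Monro learning rates when the conditional bias of the updates is summable over the lag. We let this bias decay at an arbitrary rate $\psi$. For nonincreasing learning rates, we find a condition that is necessary and sufficient for convergence on every process with rate $\psi$. We also show that all Robbins--Monro sequences, monotone or not, guarantee convergence if and only if $\psi(k)=O(1/k)$. This removes the summability assumption, and it lowers the strong mixing requirement from $\sum_k\amix(k)^{1/2}<\infty$ to $\amix(k)=O(1/k)$, which is optimal.

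For strictly stationary processes, we show that the exact condition is a different and weaker one. We apply it to partially observed Markov decision processes under finite-memory policies, and we compute the thresholds for polynomial and stretched exponential rates.
\end{abstract}

\section{Introduction}

Temporal-difference methods are often run on data that do not come from a Markov decision process (MDP). The variable used as a state may be a noisy measurement or a short window of measurements, and the part of the system that it misses may have a long memory. The learning rates then have to be small enough to average over this memory.

For policy evaluation with linear function approximation, Kara \cite[Theorem 1]{Kara} showed that the Markov property can be dropped. In that theorem the data are bounded and ergodic, the learning rates are square summable, and the influence of the past on future updates is summable over the lag. The limit is the projected Bellman fixed point of an auxiliary MDP. The same paper asks for the weakest hypotheses under which the iterations converge. We take up this problem through three questions:
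\begin{itemize}
\item How slowly may the data forget the past, if every Robbins--Monro sequence is to give convergence?
\item For a given speed of forgetting, exactly which learning rates give convergence?
\item Does strict stationarity change the answer?
\end{itemize}

\subsection{Related Work}

For Markov data, convergence of linear TD learning was proved in \cite{TVR} using the Poisson equation method of \cite{BMP}, and was extended to uncountable state spaces in \cite{Tadic}. Learning and stochastic approximation with non-Markov data are studied in \cite{CSBD,KY,Borkar}. The work closest to ours is \cite{Kara}, from which we take the model, the ergodicity assumption and the interpretation of the limit. Its proof solves a Poisson equation by summing conditional biases over all lags. Under our assumptions this series need not converge.

Stochastic approximation under mixing conditions goes back at least to \cite{Borodin}. Finite-time bounds under polynomial mixing or long-range dependence are given in \cite{SJ,CYOB}. The reduction of convergence to a pathwise averaging property of the noise is due to Kushner and Clark \cite{KC}; see \cite{WCK} for equivalent forms. For linear recursions, it is known that convergence of time averages suffices when $\alpha_t=1/t$ \cite{WZ}, and that Marcinkiewicz strong laws suffice for power-law learning rates \cite{KS}. Square summability is relaxed in \cite{LM} for Markov noise under a drift condition. The trade-off between learning rates and the \emph{moments} of martingale difference noise is determined in \cite{NNNM}. Our results concern the trade-off between learning rates and \emph{memory}.

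Our dependence coefficient is a rearranged $L_1$ version of the mixingale coefficient of McLeish \cite{McLeish}. For bounded stationary sequences, large deviation bounds were derived from decay of correlations by Melbourne \cite{Melbourne} for polynomial rates and by Aimino and Freitas \cite{AF} for stretched exponential rates. Related bounds under mixing, and examples showing their sharpness, are in \cite{Berbee,DGM}. For these two families of rates, with stationary data and monotone learning rates, sufficiency can also be obtained by combining such bounds with \cite{KC}. To our knowledge, the necessary and sufficient conditions on learning rates given below, for an arbitrary speed of forgetting, have not appeared before.

\subsection{Problem Formulation}

As in \cite{Kara}, we observe a state process $S_t$ and a control process $U_t\sim\gamma(\cdot|S_t)$, with values in Borel spaces, and a real-valued cost process $C_t$. No Markov property is assumed. For $t\geq0$ we write
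\[
Z_t:=(S_{t+1},S_t,C_t,U_t),\qquad \F_t:=\sigma(Z_0,\dots,Z_t).
\]
Given a vector $\bPhi$ of $d$ basis functions and a discount factor $\beta\in(0,1)$, the policy evaluation algorithm is
\begin{equation}\label{iter}
\theta_{t+1}=\theta_t+\alpha_t\big(b(Z_t)-A(Z_t)\theta_t\big),
\end{equation}
where $\theta_0\in\R^d$ is arbitrary and
\begin{equation}\label{td}
A(Z_t):=\bPhi(S_t)\big(\bPhi(S_t)-\beta\bPhi(S_{t+1})\big)^\intercal,\qquad b(Z_t):=\bPhi(S_t)C_t.
\end{equation}
Learning rates are always deterministic, with $\alpha_t\geq0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. We call them \emph{Robbins--Monro} if also $\sum_t\alpha_t^2<\infty$.

A \emph{forgetting rate} is a nonincreasing function $\psi:\{1,2,\dots\}\to[0,1]$ with $\psi(1)=1$. It bounds the mean conditional bias of the update $k$ steps ahead, in the sense of Assumption \ref{forget} below. It enters our results through the function
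\begin{equation}\label{G}
G(x):=\sup_{k\geq1}\big(e^{-x}\,\psi(1)\psi(2)\cdots\psi(k)\big)^{1/k},\qquad x>0.
\end{equation}
We use three conditions on the learning rates:
\begin{align}
&\sum_t\alpha_tG(\eps/\alpha_t)<\infty\quad\text{for every }\eps>0;\tag{C0}\label{C0}\\
&\text{for every $\eps>0$ there is $M<\infty$ with}\quad\sum_{t:\;t\alpha_t\geq M}\alpha_tG(\eps/\alpha_t)<\infty;\tag{C1}\label{C1}\\
&\int_0^1M_\eps(u)\,du<\infty\quad\text{for every }\eps>0,\tag{C2}\label{C2}
\end{align}
where $M_\eps(u):=\sup\{t\alpha_t:G(\eps/\alpha_t)>u\}$ and $\sup\emptyset:=0$. Terms with zero weight are omitted from all such sums. The results of the paper are the following.

\begin{itemize}
\item \textbf{Convergence (Section \ref{sec_conv}):} The iterations converge under \eqref{C0}, and under \eqref{C1} if the learning rates are nonincreasing. The case $\psi(k)=1/k$ already contains \cite[Theorem 1]{Kara}.

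\item \textbf{Necessity (Section \ref{sec_nec}):} If nonincreasing learning rates violate \eqref{C1}, there is an ergodic process with rate $\psi$ on which the iterates almost surely have no limit. If $k\psi(k)$ is unbounded, this happens for some Robbins--Monro sequence.

\item \textbf{Stationary processes and POMDPs (Section \ref{sec_stat}):} For strictly stationary processes, the exact condition for nonincreasing learning rates is \eqref{C2}. It is also the exact condition for partially observed MDPs (POMDPs). For $\psi(k)=k^{-p}$, all three conditions reduce to $\sum_t\alpha_t^{1+p}<\infty$.
\end{itemize}

\begin{remark}
Necessity always refers to convergence on the whole class of processes with rate $\psi$; an individual process may behave better. For non-monotone learning rates we prove only a sufficient condition. The letter $K$ stands for finite deterministic constants, which may change from line to line.
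\end{remark}

\section{Policy Evaluation under Slow Forgetting}\label{sec_conv}

\subsection{A Stochastic Approximation Result for Arbitrary Forgetting Rates}

In this subsection, $A(\cdot)$ and $b(\cdot)$ may be any measurable matrix- and vector-valued functions.

\begin{assumption}\label{erg}
\begin{itemize}
\item[i.] There is a probability measure $\pi$ such that $\frac1n\sum_{t<n}f(Z_t)\to\int f\,d\pi$ almost surely, for each bounded measurable $f$.
\item[ii.] $A(Z_t)$ and $b(Z_t)$ are bounded by a constant that does not depend on $t$.
\end{itemize}
\end{assumption}

By (i), applied to an indicator function, the bound in (ii) also holds $\pi$-almost everywhere. Let $A:=\int A(z)\pi(dz)$ and $b:=\int b(z)\pi(dz)$. Let $\xi_t\in\R^{d^2+d}$ collect the entries of $A(Z_t)-A$ and $b(Z_t)-b$. Then $\xi_t$ is uniformly bounded and its time averages tend to zero almost surely. We define
\[
g(s,t):=E\big\|E[\xi_t|\F_s]\big\|\quad(s\leq t),\qquad N(v):=\#\{k\geq1:\psi(k)>v\}\quad(v>0).
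\]

\begin{assumption}[Forgetting at rate $\psi$]\label{forget}
There is $\kappa<\infty$ such that
\[
\#\{t\geq s:\ g(s,t)>\kappa v\}\leq\kappa N(v)\qquad\text{for all }s\geq0,\ v\in(0,1).
\]
\end{assumption}

Since $N(v)\geq1$ on $(0,1)$, the assumption holds if $g(s,s+k)\leq K\psi(k)$ for all $s\geq0$ and $k\geq1$. It only asks for this decay after the numbers $g(s,t)$, $t\geq s$, have been sorted in decreasing order. The sorting is needed to cover the nonstationary processes admitted in \cite{Kara}. For $\psi\equiv1$ the assumption is void.

We first compare it with the hypotheses of \cite{Kara}. Let $\amix(k)$ be the supremum of $|P(D\cap D')-P(D)P(D')|$ over $s\geq0$, $D\in\F_s$ and $D'\in\sigma(Z_t:t\geq s+k)$.

\begin{lemma}\label{compare}
Let Assumption \ref{erg} hold. Each of the following implies Assumption \ref{forget} with $\psi(k)=1/k$:
\begin{itemize}
\item[(a)] $\sup_s\sum_{t\geq s}g(s,t)<\infty$;
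\item[(b)] $\amix(k)=O(1/k)$, and $\|E\xi_t\|$ is either summable or $O(1/t)$.
\end{itemize}
\end{lemma}

\begin{proof}
For this $\psi$ we have $N(v)\geq1/(2v)$ on $(0,1)$. So it suffices to show that $g(s,t)>v$ for at most $K/v$ values of $t$. In case (a) this is immediate.

In case (b), we use the inequality $|{\rm Cov}(Y,Y')|\leq4\amix(t-s)\|Y\|_\infty\|Y'\|_\infty$, valid for $\F_s$-measurable $Y$ and $\sigma(Z_t)$-measurable $Y'$. Take for $Y'$ a coordinate of $\xi_t$, and for $Y$ the sign of $E[Y'|\F_s]-EY'$. This gives $g(s,t)\leq\|E\xi_t\|+K/(1+t-s)$. Each of the two terms exceeds $v/2$ for at most $K/v$ values of $t$.
\end{proof}

\begin{remark}\label{rem_kara}
Assumption 1 of \cite{Kara} consists of our Assumption \ref{erg} and the requirement that $\sum_{t\geq s}\|E[\xi_t|\mathcal G_s]\|$ be bounded in $L_2$, uniformly in $s$. Here $\{\mathcal G_s\}$ is a filtration to which $(S_t,C_t,U_t)$ is adapted. Since $\F_s\subset\mathcal G_{s+1}$, this implies (a). The mixing condition in \cite[Assumption 2]{Kara} includes $\sum_k\amix(k)^{1/2}<\infty$, which forces $\amix(k)=o(k^{-2})$, and it also makes $\|E\xi_t\|$ summable. It is therefore stronger than (b).
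\end{remark}

We will use a dual description of $G$. For $u>0$ let
\[
H(u):=\int_u^\infty N(v)\frac{dv}v=\sum_{k\geq1}\log^+\frac{\psi(k)}u=\sup_{k\geq0}\sum_{i=1}^k\log\frac{\psi(i)}u\ \in[0,\infty].
\]
Both $G$ and $H$ are nonincreasing, $0<G\leq1$, and $H(u)\geq\log(1/u)$. The last expression for $H$, and the choice $k=\lceil x\rceil$ in \eqref{G}, show that for $x,u>0$
\begin{equation}\label{dual}
G(x)>u\iff H(u)>x,\qquad\qquad G(x)\geq e^{-1}\psi(\lceil x\rceil).
\end{equation}

Enlarging $\kappa$, we may assume $\|\xi_t\|\leq\kappa$. Each coordinate $\zeta_t$ of $\xi_t/\kappa$ is then adapted and satisfies
\begin{equation}\label{zeta}
|\zeta_t|\leq1,\qquad\#\big\{t\geq s:\ E|E[\zeta_t|\F_s]|>v\big\}\leq\kappa N(v)\quad(s\geq0,\ v>0).
\end{equation}

For a set of times $W$ we write $\alpha(W):=\sum_{t\in W}\alpha_t$. Given $h>0$, we cut time into windows
\[
W_j=W_j(h):=\{t:t_j\leq t<t_{j+1}\},\qquad t_j:=\min\Big\{t:\sum_{s<t}\alpha_s\geq jh\Big\}.
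\]
Since $\alpha_t\to0$, we have $\alpha(W_j)\to h$. The pathwise property that we need is
\begin{equation}\tag{W}\label{W}
\lim_{j\to\infty}\sum_{t\in W_j(h)}\alpha_t\xi_t=0\qquad\text{for }h=\tfrac12,\tfrac13,\tfrac14,\dots
\end{equation}

\begin{prop}\label{key}
Let Assumptions \ref{erg} and \ref{forget} hold, and let $x^\intercal Ax>0$ for all $x\neq0$. Suppose that \eqref{C0} holds, or that $\alpha_t$ is nonincreasing and \eqref{C1} holds. Then, almost surely, \eqref{W} holds and the iterates \eqref{iter} converge to $A^{-1}b$.
\end{prop}

\begin{proof}
We use two lemmas. The first is a form of the Kushner--Clark argument \cite{KC} that does not assume bounded iterates. It is proved in Appendix \ref{app_path}.

\begin{lemma}\label{path}
Let $x^\intercal Ax>0$ for all $x\neq0$. On every sample path on which $\xi_t$ is bounded and \eqref{W} holds, $\theta_t\to A^{-1}b$.
\end{lemma}

The second lemma takes the place of the Poisson equation. It is proved in Appendix \ref{app_dev}.

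\begin{lemma}\label{dev}
Let $\zeta_t$ be adapted and satisfy \eqref{zeta}. Let $W$ be a finite set of times, with deterministic weights $w_t\geq0$ such that $\sum_{t\in W}w_t\leq1$. For $\delta\in(0,1]$ put $c_\delta:=\delta^2/(200\kappa)$.
\begin{itemize}
\item[(a)] If $w_t\leq a$ on $W$, where $a>0$, then
$\displaystyle P\Big(\Big|\sum_{t\in W}w_t\zeta_t\Big|\geq\delta\Big)\leq\frac{16}\delta\,G(c_\delta/a)$.
\item[(b)] In all cases,
$\displaystyle P\Big(\Big|\sum_{t\in W}w_t\zeta_t\Big|\geq2\delta\Big)\leq\frac{16}{\delta^2}\sum_{t\in W}w_t\,G(c_\delta/w_t)$.
\end{itemize}
\end{lemma}

By Lemma \ref{path}, only \eqref{W} has to be proved. Fix $h\leq1/2$, a coordinate $\zeta_t$ of $\xi_t/\kappa$, and $\delta\in(0,1]$. For large $j$ we have $\alpha(W_j)\leq1$. It suffices to show that
\begin{equation}\label{goal}
\limsup_{j\to\infty}\Big|\sum_{t\in W_j}\alpha_t\zeta_t\Big|\leq2\delta\qquad\text{almost surely.}
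\end{equation}
Under \eqref{C0}, this follows from Lemma \ref{dev}(b) and the Borel--Cantelli lemma, because the windows are disjoint.

Now let $\alpha_t$ be nonincreasing. For any real sequence $y_t$ and any $1\leq m\leq n$,
\begin{equation}\label{abel}
\Big|\sum_{t=m}^n\alpha_ty_t\Big|\leq\Big(2m\alpha_m+\sum_{t=m}^n\alpha_t\Big)\,\sup_{l\geq m}\Big|\frac1l\sum_{t<l}y_t\Big|.
\end{equation}
Indeed, with $R_l:=\sum_{t<l}y_t$, the sum on the left equals $\alpha_nR_{n+1}-\alpha_mR_m+\sum_{t=m+1}^n(\alpha_{t-1}-\alpha_t)R_t$, and
\[
(n+1)\alpha_n+m\alpha_m+\sum_{t=m+1}^nt(\alpha_{t-1}-\alpha_t)=2m\alpha_m+\sum_{t=m}^n\alpha_t .
\]

Take $M$ from \eqref{C1} with $\eps=c_\delta$. Let $m$ be the first time in $W_j$ with $m\alpha_m<M$. Split $W_j$ into the part $W_j'$ before $m$ and the remaining part $W_j''$; if there is no such $m$, then $W_j'=W_j$. On $W_j'$ we have $t\alpha_t\geq M$. Hence Lemma \ref{dev}(b) and the Borel--Cantelli lemma give \eqref{goal} with $W_j'$ in place of $W_j$. By \eqref{abel} and Assumption \ref{erg},
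\[
\Big|\sum_{t\in W_j''}\alpha_t\zeta_t\Big|\leq(2M+1)\sup_{l\geq t_j}\Big|\frac1l\sum_{t<l}\zeta_t\Big|\to0\qquad\text{almost surely.}
\]
This proves \eqref{goal}.
\end{proof}

\subsection{The Stationary Regime and the Projected Bellman Equation}

From now on, $A(\cdot)$ and $b(\cdot)$ are given by \eqref{td}. Let $(S',S,C,U)$ have law $\pi$.

\begin{assumption}\label{feat}
$\bPhi$ is bounded, the matrix $\Sigma:=E^\pi[\bPhi(S)\bPhi(S)^\intercal]$ is invertible, and $E^\pi[C^2]<\infty$.
\end{assumption}

The last condition, which is implicit in \cite{Kara}, only serves to define the Bellman operator on $L_2$. The stationary regime MDP of \cite{Kara} takes its costs and transitions from the conditional law of $(C,S')$ given $(S,U)$ under $\pi$. Its Bellman operator under the policy $\gamma$ is
\[
T^\gamma f(S)=E^\pi[C+\beta f(S')\,|\,S].
\]
We denote by $\Pi$ the orthogonal projection in $L_2(\pi)$ onto the span of the basis functions. The next lemma is known \cite{TVR,Kara}; we include its short proof.

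\begin{lemma}\label{fixed}
Under Assumptions \ref{erg} and \ref{feat}, $x^\intercal Ax>0$ for all $x\neq0$. With $\theta^*:=A^{-1}b$, the function ${\theta^*}^\intercal\bPhi$ is the unique fixed point of $\Pi T^\gamma$.
\end{lemma}

\begin{proof}
For bounded $f$, the time averages of $f(S_t)$ and of $f(S_{t+1})$ have the same limit. So $S$ and $S'$ have the same law. The Cauchy--Schwarz inequality then gives $x^\intercal Ax\geq(1-\beta)x^\intercal\Sigma x$. Every fixed point of $\Pi T^\gamma$ has the form $V=\theta^\intercal\bPhi$. Such a function is a fixed point exactly when $0=E^\pi[\bPhi(S)(T^\gamma V-V)(S)]=b-A\theta$.
\end{proof}

\subsection{The Exact Condition for Convergence of Policy Evaluation}

\begin{theorem}\label{main}
Let $\psi$ be any forgetting rate, and let $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] Let Assumptions \ref{erg}--\ref{feat} hold. Suppose that \eqref{C0} holds, or that $\alpha_t$ is nonincreasing and \eqref{C1} holds. Then the iterates \eqref{iter}--\eqref{td} converge almost surely to $\theta^*$, where ${\theta^*}^\intercal\bPhi$ is the fixed point of $\Pi T^\gamma$.
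\item[(b)] Suppose that $\alpha_t$ is nonincreasing and \eqref{C1} fails. Then there is a model satisfying Assumptions \ref{erg}--\ref{feat}, with $d=1$ and $|C_t|\leq1$, in which the iterates almost surely fail to converge, for every $\theta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{key} and Lemma \ref{fixed}. Part (b) is proved in Section \ref{sec_general}.
\end{proof}

\begin{corollary}[Robbins--Monro learning rates]\label{RM}
\hfill
\begin{itemize}
\item[(a)] If Assumptions \ref{erg}--\ref{feat} hold and $\sup_kk\psi(k)<\infty$, then $\theta_t\to\theta^*$ almost surely for every Robbins--Monro sequence, monotone or not.
\item[(b)] If $\sup_kk\psi(k)=\infty$, there are a nonincreasing Robbins--Monro sequence and a model satisfying Assumptions \ref{erg}--\ref{feat} for which the iterates almost surely fail to converge. In this model $E\xi_t=0$ and $\amix(k)\leq2\psi(k)$ for all $t\geq0$ and $k\geq1$.
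\end{itemize}
\end{corollary}

\begin{proof}
In case (a) we have $N(v)\leq K/v$, hence $H(u)\leq K/u$. By \eqref{dual}, $G(x)\leq K/x$. The series in \eqref{C0} is then at most $(K/\eps)\sum_t\alpha_t^2$. Part (b) is proved in Section \ref{sec_RM}.
\end{proof}

By Lemma \ref{compare} and Remark \ref{rem_kara}, Corollary \ref{RM}(a) contains \cite[Theorem 1]{Kara}. Part (b) shows that the order $1/k$ cannot be relaxed, either for the forgetting rate or for the mixing coefficients in Lemma \ref{compare}(b).

\section{On the Necessity of the Conditions}\label{sec_nec}

All our counterexamples use the \emph{scalar model}. It has one state, one action, $\bPhi\equiv1$, and costs $C_t\in\{-1,0,1\}$ with $E^\pi[C]=0$. In this model $\xi_t=(0,C_t)$, Assumptions \ref{erg}(ii) and \ref{feat} are automatic, and
\[
\theta_{t+1}=\theta_t+\alpha_t\big(C_t-(1-\beta)\theta_t\big).
\]

\begin{lemma}\label{runs}
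Suppose that, for each sign $\sigma\in\{-1,1\}$, there are intervals $R_n$ with $\min R_n\to\infty$ and $\inf_n\alpha(R_n)>0$ on which $C_t\equiv\sigma$. Then $\theta_t$ does not converge.
\end{lemma}

\begin{proof}
If $\theta_t\to\theta$, the increment of $\theta_t$ over $R_n$ equals $\alpha(R_n)\big(\sigma-(1-\beta)\theta+o(1)\big)$, and it must tend to zero. Thus $(1-\beta)\theta=\sigma$ for both signs, which is impossible.
\end{proof}

\subsection{Robbins--Monro Learning Rates}\label{sec_RM}

\begin{proof}[Proof of Corollary \ref{RM}(b)]
Choose increasing integers $k_n\geq4^n$ with $k_n\psi(k_n)\geq2^n$, and put $q_n:=\lceil2^{-n}k_n\rceil$. Then $q_n\geq2^n$ and $1/q_n\leq\psi(k_n)$. Divide time into stages $n=1,2,\dots$. Stage $n$ consists of $q_n$ intervals of length $k_n$, and during it $\alpha_t:=1/k_n$. These learning rates are nonincreasing, and
\[
\sum_t\alpha_t=\sum_nq_n=\infty,\qquad\sum_t\alpha_t^2=\sum_nq_n/k_n<\infty.
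\]

Let the cost be constant on each interval and independent across intervals. In stage $n$ it equals $1$ and $-1$ with probability $1/(2q_n)$ each, and $0$ otherwise. Every interval $R$ has $\alpha(R)=1$. By the second Borel--Cantelli lemma both signs occur infinitely often, so Lemma \ref{runs} applies almost surely.

To check ergodicity, consider the $i$th interval of stage $n$. The number of nonzero costs in it has variance at most $k_n^2/q_n$, and at least $ik_n$ steps have elapsed at its end. Since $\sum_n\sum_i1/(q_ni^2)<\infty$ and $1/q_n\to0$, Kolmogorov's strong law shows that the fraction of nonzero costs tends to zero almost surely along the ends of the intervals. This fraction is monotone within each interval. Hence Assumption \ref{erg}(i) holds, with $\pi$ the point mass at cost $0$.

If $s$ and $s+k$ lie in different intervals, the past up to $s$ and the future from $s+k$ are independent. If they lie in one interval of stage $n$, then $k<k_n$ and $g(s,s+k)=1/q_n\leq\psi(k)$. In this case the past and the future share only the cost of that interval. Replacing it in the future by an independent copy changes the future with probability at most $2/q_n$. Thus Assumption \ref{forget} holds and $\amix(k)\leq2\psi(k)$.
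\end{proof}

\subsection{General Learning Rates}\label{sec_general}

A single constant interval does not use all the dependence that a general $\psi$ permits. We use several blocks instead, where later blocks may be longer because they are less likely to be reached.

For $u\in(0,1)$, let $J=J(u)\geq0$ be the largest integer with $4^Ju<1$, and put
\[
p(u):=2^Ju\leq\sqrt u .
\]
Since $N$ is nonincreasing and vanishes on $[1,\infty)$, we have $H(u)\leq2\sum_{i=0}^JN(4^iu)$. Consequently, an interval of $L\leq\lceil H(u)/2\rceil$ times can be cut, from left to right, into blocks $B_J,B_{J-1},\dots,B_0$, possibly empty, such that
\begin{equation}\label{blocks}
|B_i|\leq N(4^iu).
\end{equation}
Fix such a partition, and draw independent fair signs $\sigma_{J+1},\sigma_J,\dots,\sigma_0$. A \emph{$(u,L)$-burst} is the cost sequence that equals
\[
\sigma_i\,\one\{\sigma_{J+1}=\dots=\sigma_{i+1}\}\qquad\text{on }B_i .
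\]
It has the following properties.
\begin{itemize}
\item[(B1)] The sign $\sigma_i$ is independent of the indicator multiplying it and of all earlier costs, taken jointly.
\item[(B2)] The indicator for $B_i$ equals one with probability $2^{i-J}$.
\item[(B3)] For each sign $\sigma$, the burst is identically $\sigma$ with probability at least $2^{-J-2}$.
\end{itemize}
We will also use L\'evy's form of the Borel--Cantelli lemma \cite{Durrett}: if $E_n\in\mathcal G_n$ for a filtration $\{\mathcal G_n\}$, then infinitely many $E_n$ occur almost surely on the event $\{\sum_nP(E_n|\mathcal G_{n-1})=\infty\}$.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Fix $\eps$ such that the series in \eqref{C1} diverges for every $M$.

\textbf{Choice of windows:} Take $h=\eps/4$ and $a_j:=\alpha_{t_{j+1}}>0$. We consider only $j$ so large that $h/2\leq\alpha(W_l)\leq2h$ for all $l\geq j$. By monotonicity, $|W_j|\leq2h/a_j$. For $t\in W_{j+1}$ we have
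\[
G(\eps/\alpha_t)\leq G(\eps/a_j),\qquad t\alpha_t=t_{j+1}\alpha_t+(t-t_{j+1})\alpha_t\leq t_{j+1}a_j+2h .
\]
It follows that $\sum_{j:\,t_{j+1}a_j\geq M}G(\eps/a_j)=\infty$ for every $M$.

We can therefore choose finite sets of indices $\Lambda_1,\Lambda_2,\dots$, each to the right of the previous one, such that $t_{j+1}a_j\geq n$ on $\Lambda_n$ and $\sum_{j\in\Lambda_n}G(\eps/a_j)\geq2n$. Put $u_j:=G(\eps/a_j)/(2n)$ for $j\in\Lambda_n$. On $\Lambda_n$ we have $|W_j|/t_{j+1}\leq2h/n$. Thus, along $\Lambda:=\bigcup_n\Lambda_n$,
\begin{equation}\label{choice}
\sum_ju_j=\infty,\qquad u_j\to0,\qquad|W_j|/t_j\to0 .
\end{equation}
By \eqref{dual}, $H(u_j)>\eps/a_j\geq2|W_j|$. So $W_j$ can carry a $(u_j,|W_j|)$-burst.

\textbf{The costs:} Independently for each $j\in\Lambda$, place such a burst on $W_j$ with probability $p(u_j)$. Put zeros at all other times, and call the resulting sequence $\tilde C_t$. Let $D_j:=\#\{t<t_j:\tilde C_t\neq0\}$. Since $P(\tilde C_t\neq0)\to0$, we have $E[D_j]/t_j\to0$. By Markov's inequality there are constants $\rho_j\to0$ such that the events $O_j:=\{D_j\leq\rho_jt_j\}$ satisfy $P(O_j)\to1$. Define
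\[
C_t:=\tilde C_t\one_{O_j}\quad\text{for }t\in W_j,\ j\in\Lambda,\qquad C_t:=0\quad\text{otherwise.}
\]
The event $O_j$ depends only on the windows before $W_j$.

\textbf{Ergodicity:} If only finitely many $O_j$, $j\in\Lambda$, occur, then only finitely many costs are nonzero. Otherwise, for a large time $n$, let $j\in\Lambda$ be the last index such that $t_j\leq n$ and $O_j$ occurs. The number of nonzero costs up to time $n$ is at most
\[
D_j+|W_j|\leq(\rho_j+|W_j|/t_j)\,n=o(n),
\]
by \eqref{choice}. Hence Assumption \ref{erg}(i) holds, with $\pi$ the point mass at cost $0$.

\textbf{Forgetting:} By (B1), $g(s,t)=0$ unless $s$ and $t$ lie in the same block $B_i$ of some window $W_j$. In that case (B2) gives
\[
g(s,t)\leq P(C_t\neq0)\leq p(u_j)2^{i-J(u_j)}=2^iu_j\leq4^iu_j .
\]
So for fixed $s$, the inequality $g(s,t)>v$ is possible only if $v<4^iu_j$. It then holds for at most $|B_i|\leq N(4^iu_j)\leq N(v)$ values of $t$. Thus Assumption \ref{forget} holds with $\kappa=1$.

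\textbf{Divergence:} Fix a sign $\sigma$. Conditionally on the earlier windows, (B3) shows that $C_t\equiv\sigma$ on $W_j$ with probability at least $\one_{O_j}u_j/4$. With sums over $j\in\Lambda$, the ratio $\sum_{j\leq n}u_j\one_{O_j}\big/\sum_{j\leq n}u_j$ tends to $1$ in $L_1$, because $P(O_j)\to1$ and $\sum_ju_j=\infty$. It therefore tends to $1$ almost surely along a subsequence, and so $\sum_ju_j\one_{O_j}=\infty$ almost surely. By L\'evy's lemma, $C_t\equiv\sigma$ on infinitely many windows. Since $\alpha(W_j)\geq h/2$, Lemma \ref{runs} completes the proof.
\end{proof}

\section{Stationary Processes and POMDPs}\label{sec_stat}

\subsection{The Exact Condition under Stationarity}

The process in Section \ref{sec_general} is nonstationary: it fits each burst to the length of the current window. Under stationarity, the maximal ergodic inequality controls many windows at once, and this leads to a weaker condition.

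\begin{theorem}\label{stat}
Let $\psi$ be any forgetting rate, let $\beta\in(0,1)$, and let $\alpha_t$ be nonincreasing.
\begin{itemize}
\item[(a)] Suppose that \eqref{C2} holds, and that $\{Z_t\}$ is strictly stationary and satisfies Assumptions \ref{erg}--\ref{feat}. Then, almost surely, \eqref{W} holds and $\theta_t\to\theta^*$.
\item[(b)] Suppose that \eqref{C2} fails. Then there are a stationary, irreducible and aperiodic Markov chain $X_t$ on a countable space and a function $c$ with the following properties. The scalar model with $C_t=c(X_t)$ satisfies Assumptions \ref{erg}--\ref{feat}, with $g(s,t)\leq\psi(t-s+1)$, and its iterates almost surely fail to converge.
\end{itemize}
\end{theorem}

\begin{proof}
Since $M_\eps$ is nonincreasing, its integral is finite if and only if $\sum_{m\geq1}2^{-m}M_\eps(2^{-m})<\infty$.

\medskip\noindent\textbf{Part (a).} Suppose first that $H(u)=\infty$ for some $u>0$. By \eqref{dual}, $M_\eps$ equals $\sup_tt\alpha_t$ on $(0,u]$, so this supremum is finite. Then \eqref{C1} holds with an empty sum, and Proposition \ref{key} and Lemma \ref{fixed} apply. From now on $H$ is finite.

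Fix $h\leq1/2$, a coordinate $\zeta_t$ of $\xi_t/\kappa$, and $\delta\in(0,1]$. Put $\eps:=\delta c_\delta$. For $m\geq1$ define
\[
n_m:=\lceil H(2^{-m})/c_\delta\rceil,\qquad\bar\zeta^m_t:=\frac1{n_m}\sum_{i=0}^{n_m-1}\zeta_{t+i},\qquad\chi^m_t:=\one\{|\bar\zeta^m_t|\geq\delta\}.
\]
By \eqref{dual}, $G(c_\delta n_m)\leq2^{-m}$. Lemma \ref{dev}(a) then gives $E\chi^m_0\leq(16/\delta)2^{-m}$.

The sequence $(\chi^m_t)_t$ is stationary and nonnegative. By the maximal ergodic inequality \cite{Durrett}, $\chi^m_*:=\sup_{l\geq1}\frac1l\sum_{t<l}\chi^m_t$ satisfies $P(\chi^m_*>x)\leq E\chi^m_0/x$ for $x>0$. With $\Gamma_m:=1+2M_\eps(2^{-m-1})$, we obtain
\[
\sum_mP(\Gamma_m\chi^m_*>\delta)\leq\frac{16}{\delta^2}\sum_m2^{-m}\Gamma_m<\infty .
\]
Hence, almost surely, $\Gamma_m\chi_*^m\leq\delta$ for all large $m$.

For large $j$, let $m=m(j)$ be the largest integer with $\alpha_{t_j}H(2^{-m})\leq\eps$. It exists because $H(2^{-m})\to\infty$, and $m(j)\to\infty$ because $H$ is finite and $\alpha_t\to0$. The definition of $m$ and \eqref{dual} give
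\[
(n_m-1)\alpha_{t_j}\leq\delta,\qquad t_j\alpha_{t_j}\leq M_\eps(2^{-m-1}).
\]
The sequence $\alpha_t\one_{W_j}(t)$ has total variation $2\alpha_{t_j}$. Therefore $|\sum_{t\in W_j}\alpha_t(\zeta_t-\zeta_{t+i})|\leq2i\alpha_{t_j}$. We average this over $0\leq i<n_m$, and then use $|\bar\zeta^m_t|\leq\delta+\chi^m_t$, $\alpha(W_j)\leq1$ and \eqref{abel}:
\[
\Big|\sum_{t\in W_j}\alpha_t\zeta_t\Big|\leq\delta+\sum_{t\in W_j}\alpha_t|\bar\zeta^m_t|\leq2\delta+\Gamma_m\chi^m_*\leq3\delta
\]
for all large $j$, almost surely. This proves \eqref{W}. Lemmas \ref{path} and \ref{fixed} give the convergence.

\medskip\noindent\textbf{Part (b).} We place bursts inside a renewal chain. Such chains are a standard source of slowly mixing examples; see e.g.\ \cite{DGM}.

\textbf{Choice of scales:} Fix $\eps$ with $\sum_m2^{-m}M_\eps(2^{-m})=\infty$. For each $m\geq1$ with $M_\eps(2^{-m})>0$, choose a time $T_m$ such that
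\[
G(\eps/\alpha_{T_m})>2^{-m},\qquad T_m\alpha_{T_m}\geq\min\{M_\eps(2^{-m})/2,\ 2^m\}.
\]
Then $\sum_m2^{-m}T_m\alpha_{T_m}=\infty$. The series still diverges if we keep only the $m$ with $T_m\alpha_{T_m}\geq m$, and along these $T_m\to\infty$. Put $L_m:=\lceil\eps/(2\alpha_{T_m})\rceil$. After discarding finitely many more indices, we are left with a set $\Lambda$ on which $L_m\leq\eps/\alpha_{T_m}\leq T_m/2$. In particular,
\begin{equation}\label{div}
\sum_{m\in\Lambda}2^{-m}T_m/L_m=\infty .
\end{equation}
By \eqref{dual}, $L_m\leq\lceil H(2^{-m})/2\rceil$.

\textbf{The chain:} We concatenate independent and identically distributed cycles. With probability $r_m:=p(2^{-m})/(4L_m)$, a cycle has type $m\in\Lambda$ and is a $(2^{-m},L_m)$-burst. With the remaining probability it is a single step with cost $0$. Since
\[
\sum_mr_mL_m\leq\tfrac14\sum_{m\geq1}2^{-m/2}<1,
\]
the remaining probability is positive, and the mean cycle length $\ell$ lies in $[1,2]$.

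Let $X_t$ record the type and the signs of the current cycle, and the position in it. This Markov chain is irreducible, aperiodic and positive recurrent, and the cost is a function of its state. The invariant law gives each state the probability of its type and signs, divided by $\ell$. We start the chain from this law. The ergodic theorem gives Assumption \ref{erg}(i), and $E^\pi[C]=0$ by symmetry.

\textbf{Forgetting:} Given all the types and the initial position, the signs are independent and fair. By (B1), $g(s,t)$ is therefore at most the probability that $s$ and $t$ lie in the same block and $C_t\neq0$. By (B2), the probability that $t$ lies in block $B_i$ of a cycle of type $m$, with $C_t\neq0$, is
\[
r_m|B_i|\,2^{i-J(2^{-m})}/\ell\leq2^{i-m}/4 .
\]
Let $k=t-s+1$. This block can contain $s$ only if $|B_i|\geq k$, which by \eqref{blocks} implies $2^{2i-m}<\psi(k)$. Hence
\[
g(s,t)\leq\frac14\sum_{i\geq0}2^{-i}\sum_{m:\ 2^{2i-m}<\psi(k)}2^{2i-m}\leq\psi(k).
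\]

\textbf{Divergence:} Fix a sign $\sigma$. Let $E_t$ be the event that a cycle starts at time $t$, that its type is some $m\in\Lambda$ with $T_m/4\leq t\leq T_m/2$, and that all its costs equal $\sigma$. This event is determined by $X_t$, while $X_{t-1}$ determines whether a cycle starts at $t$. Let $\nu_m$ be the number of cycles that start in $[T_m/4,T_m/2]$. By (B3),
\[
\sum_{t\geq1}P(E_t|X_0,\dots,X_{t-1})\geq\sum_{m\in\Lambda}\nu_m\,\frac{2^{-m}}{16L_m}.
\]
The strong law for the cycle lengths gives $\nu_m/T_m\to1/(4\ell)$ almost surely. So the right side is infinite by \eqref{div}, and infinitely many $E_t$ occur by L\'evy's lemma. Each of these cycles $R$ ends before the corresponding $T_m$, so that $\alpha(R)\geq L_m\alpha_{T_m}\geq\eps/2$. Lemma \ref{runs} completes the proof.
\end{proof}

\begin{remark}
The Robbins--Monro sequence of Section \ref{sec_RM} violates \eqref{C2}. At the last time $t$ of stage $n\geq2$ we have $t\alpha_t\geq q_n$ and $G(1/\alpha_t)\geq\psi(k_n)/e>1/(3q_n)$. Hence $uM_1(u)\geq1/3$ along a sequence $u\to0$, which is impossible for an integrable nonincreasing function. So the threshold $\psi(k)=O(1/k)$ remains sharp for functions of stationary Markov chains.
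\end{remark}

\subsection{POMDPs under Finite-Memory Policies}

Consider a POMDP with hidden state $X_t$, observations $Y_t$ and bounded cost $C_t=c(X_t,U_t)$. Following \cite[Section 4]{Kara}, let $S_t=(Y_{t-n},\dots,Y_t,U_{t-n},\dots,U_{t-1})$ for a fixed memory length $n$, and let $U_t\sim\gamma(\cdot|S_t)$. Then $\Xi_t:=(S_t,X_t,U_t)$ is a Markov chain; we denote its kernel by $\mathcal P$. In \cite{Kara}, the convergence theorem is applied through geometric ergodicity of this chain. The next result allows any speed of convergence to equilibrium.

\begin{corollary}\label{pomdp}
Let $\Xi_t$ be aperiodic and positive Harris recurrent, with invariant law $\nu$. Suppose that the stationary version of $\{Z_t\}$ satisfies Assumptions \ref{forget} and \ref{feat}. Assumption \ref{forget} holds in particular if
\begin{equation}\label{tv}
\int\|\mathcal P^k(x,\cdot)-\nu\|_{TV}\,\nu(dx)\leq K\psi(k),\qquad k\geq1.
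\end{equation}
If \eqref{C0} holds, or if $\alpha_t$ is nonincreasing and \eqref{C2} holds, then $\theta_t\to\theta^*$ almost surely for every initial law $\mu$ of the chain.
\end{corollary}

\begin{proof}
The variable $Z_t$ is a function of $(\Xi_t,\Xi_{t+1})$. Under $\nu$, Assumption \ref{erg} holds by the ergodic theorem. Moreover, \eqref{tv} and the Markov property give $g(s,s+1+k)\leq K\psi(k)$ for $k\geq1$. So $g(s,t)>Kv$ for at most $N(v)+2\leq3N(v)$ values of $t$, which is Assumption \ref{forget}.

By Proposition \ref{key} or Theorem \ref{stat}(a), the event \eqref{W} has probability one under $\nu$. This event belongs to $\sigma(\Xi_t:t\geq l)$ for every $l$. Its probabilities under $\mu$ and $\nu$ thus differ by at most $\|\mu\mathcal P^l-\nu\|_{TV}$. For an aperiodic positive Harris chain this distance tends to zero \cite[Theorem 13.3.3]{MT}. Hence \eqref{W} holds almost surely under $\mu$, and Lemma \ref{path} applies.
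\end{proof}

The example in Theorem \ref{stat}(b) is a POMDP with one observation and one action. So, for nonincreasing learning rates, \eqref{C2} is also necessary in Corollary \ref{pomdp} under Assumption \ref{forget}.

\subsection{Explicit Thresholds}

\begin{corollary}\label{explicit}
Let $\alpha_t$ be nonincreasing.
\begin{itemize}
\item[(a)] If $\psi(k)=k^{-p}$ with $p>0$, then each of \eqref{C0}, \eqref{C1}, \eqref{C2} is equivalent to $\sum_t\alpha_t^{1+p}<\infty$.
\item[(b)] If $\psi(k)=e^{-(k-1)^q}$ with $q>0$, then each of them is equivalent to $\alpha_t(\log t)^{1+1/q}\to0$.
\item[(c)] If $\psi\equiv1$, then each of \eqref{C1}, \eqref{C2} is equivalent to $\sup_tt\alpha_t<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly \eqref{C0} implies \eqref{C1}. By Theorems \ref{main}(a) and \ref{stat}(b), \eqref{C1} implies \eqref{C2}.

(a) We have $N(v)\leq v^{-1/p}$, so $H(u)\leq pu^{-1/p}$ and $G(x)\leq(p/x)^p$. Thus $\sum_t\alpha_t^{1+p}<\infty$ implies \eqref{C0}. Conversely, assume \eqref{C2}. For large $i$, let $T_i$ be the last time with $\alpha_t\geq2^{-i}$. By \eqref{dual}, $M_1(u)\geq2^{-i}T_i$ for $u<e^{-1}2^{-ip}$. Integrating over $e^{-1}2^{-(i+1)p}<u<e^{-1}2^{-ip}$ and summing gives $\sum_iT_i2^{-i(1+p)}<\infty$. At most $T_i+1$ of the learning rates lie in $[2^{-i},2^{1-i})$, so $\sum_t\alpha_t^{1+p}<\infty$.

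(b) Let $r:=q/(1+q)$. Here $N(v)=\lceil(\log(1/v))^{1/q}\rceil$ on $(0,1)$. Hence $H(u)$ is of order $(\log(1/u))^{1/r}$ as $u\to0$, and by \eqref{dual}, $-\log G(x)$ is of order $x^r$ as $x\to\infty$. If $\alpha_t(\log t)^{1/r}\to0$, then $G(\eps/\alpha_t)\leq t^{-2}$ for large $t$, and \eqref{C0} holds. Conversely, $M_\eps(u)\geq t\alpha_t$ for $u<G(\eps/\alpha_t)$, so \eqref{C2} makes $t\alpha_tG(\eps/\alpha_t)$ bounded in $t$. Suppose that $\alpha_t\geq a(\log t)^{-1/r}$ infinitely often, for some $a>0$. For small $\eps$ we then have $G(\eps/\alpha_t)\geq t^{-1/2}$ at all large such $t$, which contradicts the boundedness.

(c) Here $G\equiv1$, so $M_\eps=\sup_tt\alpha_t$ on $(0,1)$. If this number is finite, \eqref{C1} holds with an empty sum.
\end{proof}

For example, under $\psi(k)=k^{-p}$ the learning rates $\alpha_t=(t+1)^{-a}$, $0<a\leq1$, guarantee convergence exactly when $a>1/(1+p)$. Under geometric forgetting the exact condition is $\alpha_t=o((\log t)^{-2})$. Part (c) assumes ergodicity alone. Its sufficiency is classical \cite{WZ}, and its necessity is the counterpart of the cone condition for moving ergodic averages \cite{BJR}.

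\begin{remark}
Conditions \eqref{C1} and \eqref{C2} are different in general. Let $\psi(k)=(1+\log k)^{-p}$, and let $\alpha_t=(\log t)^r/t$ for large $t$, where $p,r>0$. From \eqref{dual} and $H(u)\leq N(u)\log(1/u)$, we see that $G(x)$ is of order $(\log x)^{-p}$. The terms in \eqref{C1} are then of order $(\log t)^{r-p}/t$, and $M_\eps(u)$ is of order $u^{-r/p}$ as $u\to0$. Thus convergence on all ergodic processes with this rate holds exactly when $p>r+1$. On all stationary ergodic processes it holds exactly when $p>r$.
\end{remark}

\appendix

\section{Proof of Lemma \ref{path}}\label{app_path}

Let $\theta^*=A^{-1}b$, $x_t:=\theta_t-\theta^*$, $A_t:=A(Z_t)$ and $e_t:=(b(Z_t)-b)-(A_t-A)\theta^*$. Then
\[
x_{t+1}=x_t+\alpha_t(e_t-A_tx_t).
\]
Let $B$ bound $\|A_t\|$ and $\|e_t\|$ along the path, and let $\lambda>0$ satisfy $x^\intercal Ax\geq\lambda\|x\|^2$ for all $x$. Fix $h\in\{1/2,1/3,\dots\}$ with $h\leq\lambda/\|A\|^2$. Then $\|I-hA\|^2\leq1-\lambda h$, and so $\|I-hA\|\leq1-\lambda h/2$.

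Put $y_j:=1+\|x_{t_j}\|$, and take $j$ so large that $\alpha(W_j)\leq2h\leq1$. From $1+\|x_{t+1}\|\leq(1+B\alpha_t)(1+\|x_t\|)$ we get, for $t_j\leq t\leq t_{j+1}$,
\begin{equation}\label{inside}
1+\|x_t\|\leq e^By_j,\qquad\|x_t-x_{t_j}\|\leq2hBe^By_j .
\end{equation}
Summing the recursion over $W_j$ gives
\[
x_{t_{j+1}}=(I-hA)x_{t_j}+\Big(hA-\sum_{t\in W_j}\alpha_tA_t\Big)x_{t_j}+\sum_{t\in W_j}\alpha_te_t-\sum_{t\in W_j}\alpha_tA_t(x_t-x_{t_j}).
\]
By \eqref{W} and $\alpha(W_j)\to h$, the second and third terms are $o(1)y_j$. By \eqref{inside}, the last term has norm at most $4h^2B^2e^By_j$. Let $B':=1+4B^2e^B$, and suppose also that $h\leq\lambda/(4B')$. For all large $j$,
\[
\|x_{t_{j+1}}\|\leq(1-\lambda h/2)\|x_{t_j}\|+B'h^2y_j\leq(1-\lambda h/4)\|x_{t_j}\|+B'h^2 .
\]
Hence $\limsup_j\|x_{t_j}\|\leq4B'h/\lambda\leq1$. By \eqref{inside}, $\limsup_t\|x_t\|\leq4B'h/\lambda+4hBe^B$. Letting $h\to0$ proves the lemma. \qed

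\section{Proof of Lemma \ref{dev}}\label{app_dev}

We first prove (a). Let $D:=\{\sum_{t\in W}w_t\zeta_t\geq\delta\}$ and $u:=P(D)$. It suffices to show that $u\leq(8/\delta)G(c_\delta/a)$, since $-\zeta_t$ also satisfies \eqref{zeta}. We may assume $u>0$. By \eqref{dual}, it is enough to prove
\begin{equation}\label{target}
H(\delta u/8)>c_\delta/a,
\end{equation}
and we may assume that the left side is finite.

Let $n:=\max W$, and consider the martingale $Q_t:=P(D|\F_t)$, $0\leq t\leq n$. It takes values in $[0,1]$ and has mean $u$. Since $\zeta_t$ is $\F_t$-measurable,
\begin{equation}\label{start}
\delta u\leq\sum_{t\in W}w_tE[\one_D\zeta_t]=\sum_{t\in W}w_tE[Q_t\zeta_t].
\end{equation}
We will approximate $Q_t$ by a weighted sum of indicators that rarely change their value. Each of them is then nearly uncorrelated with $\zeta_t$.

\textbf{Quantization:} Put $\eta:=\delta/4$, $r:=1/(1+\eta)$ and $\Delta_m:=r^m-r^{m+1}=\eta r^{m+1}$ for $m\geq0$. Define adapted indicators by $I^m_{-1}:=0$ and
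\[
I^m_t:=\begin{cases}1&\text{if }Q_t\geq r^m,\\0&\text{if }Q_t\leq r^{m+1},\\I^m_{t-1}&\text{otherwise.}\end{cases}
\]
If $Q_t=0$, they all vanish. If $r^{l+1}<Q_t\leq r^l$, then $I^m_t=1$ for $m>l$ and $I^m_t=0$ for $m<l$. In that case $\sum_m\Delta_mI^m_t$ equals $r^{l+1}$ or $r^l$. Thus we always have $|Q_t-\sum_m\Delta_mI^m_t|\leq\eta Q_t$, and \eqref{start} gives
\begin{equation}\label{quant}
\delta u\leq\eta u+\sum_{m\geq0}\Delta_m\sum_{t\in W}w_tE[I^m_t\zeta_t].
\end{equation}

\textbf{Number of switches:} The switches of $I^m$ from $0$ to $1$ are the upcrossings of $[r^{m+1},r^m]$ by the submartingale $(0,Q_0,\dots,Q_n)$. By Doob's upcrossing inequality \cite{Durrett}, their expected number is at most $E(Q_n-r^{m+1})^+/\Delta_m\leq u/\Delta_m$. There are at most as many switches from $1$ to $0$. Therefore
\begin{equation}\label{switch}
\sum_{s=0}^nE|I^m_s-I^m_{s-1}|\leq2u/\Delta_m .
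\end{equation}

\textbf{One level:} Fix $m$, and fix $v>0$ with $N(v)<\infty$. For $t\in W$, let $s(t)$ be the largest $s\in\{0,\dots,t\}$ with $E|E[\zeta_t|\F_s]|\leq v$. If there is none, let $s(t):=-1$. In both cases $E[I^m_{s(t)}\zeta_t]\leq v$. Hence
\[
E[I^m_t\zeta_t]\leq v+\sum_{s=s(t)+1}^tE|I^m_s-I^m_{s-1}| .
\]
A given $s$ appears in this sum only for those $t\geq s$ with $E|E[\zeta_t|\F_s]|>v$. By \eqref{zeta} there are at most $\kappa N(v)$ such $t$, and each has weight at most $a$. Using \eqref{switch}, we get
\begin{equation}\label{level}
\Delta_m\sum_{t\in W}w_tE[I^m_t\zeta_t]\leq\Delta_mv+2\kappa au\,N(v).
\end{equation}

\textbf{Summing the levels:} Let $v_m:=\eta u\,r^{-m/2}$ for $m\geq-1$, and apply \eqref{level} at level $m$ with $v=v_m$. First,
\[
\sum_{m\geq0}\Delta_mv_m=\eta u(1+\sqrt r)\leq2\eta u .
\]
Next, $N$ is nonincreasing, $\log(v_m/v_{m-1})=\frac12\log(1+\eta)\geq\eta/4$, and $v_{-1}\geq\eta u/2=\delta u/8$. So
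\[
\sum_{m\geq0}N(v_m)\leq\frac4\eta\sum_{m\geq0}\int_{v_{m-1}}^{v_m}N(v)\frac{dv}v\leq\frac4\eta H(\delta u/8).
\]
Substituting into \eqref{quant} yields $4\eta u\leq3\eta u+(8\kappa au/\eta)H(\delta u/8)$. That is,
\[
H(\delta u/8)\geq\frac{\eta^2}{8\kappa a}=\frac{\delta^2}{128\kappa a}>\frac{c_\delta}a .
\]
This is \eqref{target}, and (a) is proved.

\textbf{Part (b):} If $\sum_{t\in W}w_t<\delta$, the probability is zero. Otherwise, let $a>0$ be the largest of the weights such that $\sum_{t:\,w_t\geq a}w_t\geq\delta$. By maximality, the weights larger than $a$ sum to less than $\delta$. Applying (a) to the remaining weights gives
\[
P\Big(\Big|\sum_{t\in W}w_t\zeta_t\Big|\geq2\delta\Big)\leq\frac{16}\delta G(c_\delta/a).
\]
Since $G$ is nonincreasing, $\delta\,G(c_\delta/a)\leq\sum_{t:\,w_t\geq a}w_tG(c_\delta/w_t)$. This proves (b). \qed

\end{document}
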